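\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\hh}{\hat h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Stability and Exact Optimality in Time-Limited $\mathcal H_2$ Model Order Reduction of Symmetric SISO Systems}
\author{Claude}
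\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-limited $\mathcal H_2$-optimal model order reduction fits a linear system on a finite time interval. This criterion does not require the reduced model to be stable, and the time-limited iterative rational Krylov algorithm meets its optimality conditions only approximately. We address both issues for state-space symmetric systems with a single input and a single output (SISO), for every horizon and every reduced order below the minimal order of the system. We prove that every global minimizer, with complex, repeated and unstable poles admitted, is again symmetric and has its poles inside the spectral interval of the original system. If the original system is stable, the same holds for every stable solution of the optimality conditions. We then give an iteration that never increases the error and, for finite-dimensional symmetric SISO systems, converges from every initial model to an exact solution of these conditions. For stable infinite-dimensional systems of this class whose spectral density is log-concave on a logarithmic scale, there is only one stable solution. It is the global minimizer, and the iteration converges to it linearly. Finally, we show that a stable symmetric system with two inputs and two outputs can have an unstable global minimizer.
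\end{abstract}

\section{Introduction}

Let a linear time-invariant system
\begin{equation}\label{sys}
\Sigma:\quad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
with $A\in\R^{n\times n}$ be given. Model order reduction replaces it by a system
\begin{equation}\label{rom}
\hat\Sigma:\quad \dot{\hat x}(t)=\hat A\hat x(t)+\hat Bu(t),\quad \hat x(0)=0,\qquad \hat y(t)=\hat C\hat x(t),
\end{equation}
with $\hat A\in\R^{r\times r}$ and $r\ll n$. For problems posed on an interval $[0,T]$, Goyal and Redmann \cite{GR} proposed to minimize
\begin{equation}\label{err}
\|\Sigma-\hat\Sigma\|_{\mathcal H_{2,T}}=\Big(\int_0^T\|C\ex^{At}B-\hat C\ex^{\hat At}\hat B\|_F^2\,dt\Big)^{1/2},
\end{equation}
which bounds the peak output error on $[0,T]$ for inputs of unit energy. They derived first-order optimality conditions and a time-limited version of the iterative rational Krylov algorithm (IRKA) \cite{GAB}. They also showed that this algorithm misses the conditions in general, and asked for one that meets them exactly.

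Sinani and Gugercin \cite{SG} put the conditions into interpolatory form. Projection methods that enforce some of them are given in \cite{Z1,Z2}, and local optimization is applied to \eqref{err} in \cite{SG,DKM}. These works do not describe the global minimizers. In particular, \eqref{err} is finite for every $\hat A$, so it is not clear whether an optimal model of a stable system is stable. Time-limited balanced truncation does not preserve stability in general, see \cite{Red}.

We study these questions for symmetric SISO systems, that is, $A=A^T$ and $C^T=B\in\R^n$. This class contains RC circuits and diffusion problems with collocated actuator and sensor. For $T=\infty$, optimal models of such systems have real negative poles and positive residues \cite{Kam,FBG}, and IRKA is locally convergent \cite{FBG}. The structure is inherited there because optimal models are Galerkin projections, an argument that is not available for $T<\infty$. The classical theory of exponential sums \cite{Bra} covers finite intervals, but it counts zeros and hence needs real exponents. We are not aware of an earlier result that excludes non-real poles on a finite horizon.

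Section \ref{sec2} fixes the setting and solves a time-limited interpolation problem. Section \ref{sec3} contains the main results for symmetric SISO systems. Theorem \ref{dom} shows that one interpolation step turns an arbitrary reduced model into a symmetric one with no larger error. Its proof moves zeros of the error off the real axis by a rational factor whose modulus is at most one on the imaginary axis and at least one on the spectrum of $-A$. The structure of all global minimizers follows (Theorem \ref{glob}). For stable systems, a related argument identifies all stable solutions of the optimality conditions (Theorem \ref{stat}). Repeating the interpolation step gives the algorithm requested in \cite{GR} for this class (Theorem \ref{conv}). Under a log-concavity assumption, its limit is the unique global minimizer (Theorem \ref{uniq}). Section \ref{sec4} gives examples and shows that stability can be lost as soon as there are two inputs and outputs.

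\section{Time-Limited Interpolation and Problem Setting}\label{sec2}

Fix $T>0$ and $r\ge1$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2=L^2(0,T)$. In Sections \ref{sec2} and \ref{sec3}, the original system is given by an impulse response of the form
\begin{equation}\label{S}\tag{S}
h(t)=\int \ex^{-yt}\,d\mu(y),\qquad h\in L^2,
\end{equation}
where $\mu$ is a positive measure on $\R$ whose support is bounded below and has more than $r$ points. We set $a=\min\supp\mu$ and $b=\sup\supp\mu\le\infty$. The function $h$ is analytic for $t>0$.

A symmetric SISO system \eqref{sys} of minimal order greater than $r$ satisfies \eqref{S}, with $\mu$ the spectral measure of $-A$ at $B$. If $A$ is Hurwitz, then $a>0$. The case $a\geq0$ of \eqref{S} describes completely monotonic functions and includes infinite-dimensional systems.

We identify a reduced system with its impulse response and call it a \emph{model}. Thus, a model is a real function
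\[
\hh(t)=\sum_z p_z(t)\ex^{-zt},
\]
where the sum is finite and $p_z\ne0$ is a polynomial of degree $m_z-1$. Its poles are the complex numbers $-z$, its order is $\ord\hh=\sum_zm_z$, and the error \eqref{err} equals $\|h-\hh\|$. A \emph{positive model} is one of the form
\begin{equation}\label{pos}
g(t)=\sum_{j=1}^rw_j\ex^{-x_jt},\qquad w_j>0,\quad x_1<\dots<x_r .
\end{equation}
We call the $x_j$ its nodes. It has the symmetric realization $\hat A=-\diag(x_j)$, $\hat B=\hat C^T=(\sqrt{w_j})_j$.

For $f\in L^2$, the time-limited Laplace transform $\cL f(s)=\int_0^Tf(t)\ex^{-st}dt$ is entire. By the theorems of Fubini and Plancherel,
\begin{align}
\ip hf&=\int\cL f\,d\mu,\qquad
\ip\hh f=\sum_z\Big[p_z\Big(-\frac d{ds}\Big)\cL f\Big](z),\label{pair}\\
\ip{f_1}{f_2}&=\frac1{2\pi}\int_\R\cL f_1(\ii\omega)\overline{\cL f_2(\ii\omega)}\,d\omega .\label{planch}
\end{align}
If $f$ is continuous at the endpoint in question, we also have
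\begin{equation}\label{ends}
f(0)=\lim_{s\to\infty}s\,\cL f(s),\qquad f(T)=\lim_{s\to-\infty}|s|\ex^{sT}\cL f(s).
\end{equation}
A model of order $r$ is called \emph{stationary} if
\begin{equation}\label{opt}
q^2\text{ divides }\cL(h-\hh),\qquad\text{where } q(s)=\prod_z(s-z)^{m_z}.
\end{equation}
For simple poles $\lambda_i$, this says that $h-\hh$ is orthogonal to all $\ex^{\lambda_it}$ and $t\ex^{\lambda_it}$. Equivalently, the derivatives of the error with respect to all poles and residues vanish. So \eqref{opt} is the SISO form of the optimality conditions of \cite{GR} and of \cite[Theorem 3.1]{SG}.

We need two standard lemmas. The first one allows us to move zeros of a transform.

\begin{lem}\label{divide}
Let $f\in L^2$, and let $M$ be a real rational function that is bounded at infinity. If $M\cL f$ is entire, then $M\cL f=\cL\tilde f$ for some $\tilde f\in L^2$.
\end{lem}
\begin{proof}
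If $\cL f(z)=0$, then $v(t)=\int_0^t\ex^{z(t-\tau)}f(\tau)d\tau$ vanishes at $0$ and $T$, and $v'-zv=f$. Hence $\cL v=\cL f/(s-z)$. This also holds for complex $f$ and can be iterated. The partial fraction expansion of $M$ now yields $\tilde f$. It is real because its transform is real on $\R$.
\end{proof}

For real $s_1,\dots,s_N$, let $E(s_1,\dots,s_N)$ be the real kernel of $\prod_i(d/dt+s_i)$. A function $f$ is orthogonal to this space if and only if $\prod_i(s-s_i)$ divides $\cL f$. Zeros of analytic functions are counted with multiplicity.

\begin{lem}\label{zeros}
\begin{enumerate}
\item[(i)] A nonzero $u\in E(s_1,\dots,s_N)$ has at most $N-1$ real zeros.
\item[(ii)] If $0\neq f\in L^2$ is analytic on $(0,T)$ and $\cL f$ has $N$ real zeros, then $f$ changes sign at least $N$ times in $(0,T)$.
\item[(iii)] If $0\ne u\in E(s_1,\dots,s_N)$, then $\cL u$ has at most $N-1$ real zeros. If it has $N-1$, then $u$ has $N-1$ simple zeros in $(0,T)$ and no other real zeros.
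\end{enumerate}
\end{lem}
\begin{proof}
Part (i) follows by induction from Rolle's theorem. In (ii), let $s_1,\dots,s_N$ be the zeros, and suppose that $f$ changes sign at only $m<N$ points. Some nonzero $u\in E(s_1,\dots,s_{m+1})$ vanishes at these points. By (i), they are simple zeros of $u$ and the only ones. Hence $fu$ has one sign, which contradicts $\ip fu=0$. Part (iii) combines (i) and (ii).
\end{proof}

For shifts $\sigma\in\R^r$, let $U_\sigma=E(\sigma_1,\sigma_1,\dots,\sigma_r,\sigma_r)$. By Lemma \ref{zeros}(iii), values and first derivatives at $r$ distinct real points are interpolated by exactly one function in $\cL U_\sigma$.

We use the theorem of Markov and Krein on generalized Gaussian quadrature \cite[Chapter II]{KS} in the following form. \emph{Let $V$ be a $2r$-dimensional space of continuous functions on a compact interval whose nonzero elements vanish at no more than $2r-1$ points. Let $\nu$ be a finite positive measure with $\int v\,d\nu>0$ for all nonzero $v\ge0$ in $V$. Then some quadrature rule with $r$ distinct interior nodes and positive weights is exact for $\nu$ on $V$.}

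\begin{prop}\label{gauss}
Assume \eqref{S}. For every $\sigma\in\R^r$, there is a positive model $g_\sigma$ with $h-g_\sigma\perp U_\sigma$. No other model of order at most $r$ with real poles has this property. The weights and nodes of $g_\sigma$ are analytic in $\sigma$, and with $e=h-g_\sigma$ we have:
\begin{enumerate}
\item[(i)] $a<x_1<\dots<x_r<b$;
\item[(ii)] $\cL e(s)=R(s)\prod_i(s-\sigma_i)^2$, where $R$ is entire and positive on $\R$;
\item[(iii)] $e(T)>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $u_0(t)=\ex^{-\sigma_1t}$ and $V=\{\cL u/\cL u_0:u\in U_\sigma\}$. By \eqref{ends}, these functions are continuous on $[-\infty,\infty]$, with end values $u(T)/u_0(T)$ and $u(0)/u_0(0)$. By Lemma \ref{zeros}, a nonzero $\cL u/\cL u_0$ has no more zeros there than $u$ has in $[0,T]$, hence at most $2r-1$. If it is nonnegative, it vanishes at no more than $r$ real points. It then has a positive integral against the finite measure $d\nu=\cL u_0\,d\mu$. The quadrature theorem gives $\int\cL u\,d\mu=\sum_jw_j\cL u(x_j)$ for all $u\in U_\sigma$, with $w_j>0$ and distinct real $x_j$. By \eqref{pair}, this defines $g_\sigma$.

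If $\hh$ is another solution with real poles, then $\cL(g_\sigma-\hh)$ has $2r$ real zeros and $\ord(g_\sigma-\hh)\le2r$. So $\hh=g_\sigma$ by Lemma \ref{zeros}(iii). The basis $u_1,\dots,u_{2r}$ of $U_\sigma$ with unit initial data is analytic in $\sigma$. The Jacobian of the equations $\ip g{u_l}=\ip h{u_l}$ with respect to $(w,x)$ has entries $\cL u_l(x_j)$ and $w_j(\cL u_l)'(x_j)$. It is nonsingular at every positive model, and the implicit function theorem gives analyticity.

(i) Define $f_j\in U_\sigma$ and $\varphi_j=\cL f_j$ by
\begin{equation}\label{herm}
\varphi_j(x_l)=0,\qquad\varphi_j'(x_l)=\delta_{jl},\qquad l=1,\dots,r.
\end{equation}
This prescribes $2r-1$ zeros, so there are no other real ones. Hence
\begin{equation}\label{sign}
(y-x_j)\varphi_j(y)>0\ \text{ off the nodes},\qquad\int\varphi_j\,d\mu=\ip{g_\sigma}{f_j}=0 .
\end{equation}
Since $\mu$ is not concentrated on the nodes, it has mass on both sides of $x_j$.

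(ii) Fix $s\in\R$ and let $W=E(\sigma_1,\sigma_1,\dots,\sigma_r,\sigma_r,s)$. Choose $0\ne u\in W$ such that $\cL u$ has double zeros at all nodes. It has no other real zeros, so we may assume $\cL u\ge0$. Then $\ip eu=\int\cL u\,d\mu>0$. Thus $e$ is not orthogonal to $W$, which means $R(s)\ne0$.

To determine the sign of $R$, take $s>\max_i\sigma_i$ and write $u\in c\,\ex^{-st}+U_\sigma$. Then $c\,\cL e(s)=\ip eu>0$. By Lemma \ref{zeros}(iii) and \eqref{ends}, $u$ is positive on $(-\infty,0]$. Letting $t\to-\infty$ gives $c>0$, and so $R(s)>0$.

(iii) Part (ii) and \eqref{ends} give $e(T)\ge0$. Suppose that $e(T)=0$. By Lemma \ref{zeros}(ii), $e$ then vanishes at $2r+1$ distinct points $t_l\in(0,T]$. Choose a nonzero $v(y)=\sum_lc_l\ex^{-t_ly}$ with double zeros at the nodes. It has no other real zeros, so $0\ne\int v\,d\mu=\sum_lc_le(t_l)=0$, a contradiction.
\end{proof}

Part (ii) is a finite-horizon counterpart of \cite[Lemmas 3.1 and 3.2]{FBG}. From now on, $\Phi(\sigma)=(x_1,\dots,x_r)$ denotes the vector of nodes of $g_\sigma$.

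\section{Global Optimality, First-Order Conditions and Model Order Reduction}\label{sec3}

We first compare an arbitrary model with a suitable $g_\sigma$. For a real exponent $z$ of $\hh$, let $c_z$ be the leading coefficient of $p_z$, and put
\[
k_z=\begin{cases}m_z/2,&m_z\text{ even},\\ (m_z+\operatorname{sign}c_z)/2,&m_z\text{ odd},\end{cases}
\qquad\qquad
\ind\hh=\sum_{z\in\R}k_z+\sum_{\im z>0}m_z .
\]
For simple poles, this index counts each real pole with positive residue once and each pair of non-real poles once. Real poles with negative residue are not counted. Always $\ind\hh\le\ord\hh$.

\begin{thm}\label{dom}
Assume \eqref{S}, and let $\hh$ be a model that satisfies
\[
\text{\rm(A)}\ \ \ord\hh\le r\qquad\text{or}\qquad\text{\rm(B)}\ \ a\ge0\ \text{ and }\ \ind\hh\le r .
\]
Form $\sigma\in\R^r$ as follows. List each real exponent $z$ of $\hh$ exactly $k_z$ times. For each exponent with $\im z>0$, add $m_z$ copies of $|z|$ and, in case {\rm(A)}, also $m_z$ copies of $-|z|$. Fill any remaining entries arbitrarily. Then
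\[
\|h-g_\sigma\|<\|h-\hh\|\qquad\text{unless }\hh=g_\sigma .
\]
If all poles of $\hh$ are real, then even
\begin{equation}\label{pyth}
\|h-g_\sigma\|^2+\|g_\sigma-\hh\|^2\le\|h-\hh\|^2 .
\end{equation}
\end{thm}
\begin{proof}
In both cases, at most $r$ entries are prescribed. Let $e=h-g_\sigma$ and $F=\cL e$. By Proposition \ref{gauss}(ii), we have $e\ne0$, $F\ge0$ on $\R$, and
\begin{equation}\label{ge}
\ip{g_\sigma}e=\sum_jw_jF(x_j)\ge0 .
\end{equation}
For non-real $z$, consider
\[
M_z(s)=\frac{(s-z)(s-\bar z)}{(s-|z|)^2}=1+\frac{2(|z|-\re z)\,s}{(s-|z|)^2}.
\]
Direct computation gives
\[
M_z(s)M_z(-s)=1+\frac{4(\im z)^2s^2}{(s^2-|z|^2)^2},\qquad
|M_z(\ii\omega)|^2=1-\frac{4(\im z)^2\omega^2}{(\omega^2+|z|^2)^2}.
\]
Let $M(s)=\prod_{\im z>0}(M_z(s)M_z(-s))^{m_z}$ in case (A) and $M(s)=\prod_{\im z>0}M_z(s)^{m_z}$ in case (B). Away from its poles, $M\ge1$ on $\R$ in case (A) and on $[0,\infty)$ in case (B). In both cases, $|M|\le1$ on the imaginary axis.

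By the choice of $\sigma$, the denominator of $M$ cancels against the factors of $F$ that belong to the entries $\pm|z|$. Therefore
\begin{equation}\label{MF}
M(s)F(s)=R(s)\,p(s)\prod_{z\in\R}(s-z)^{2k_z}\prod_{\im z>0}\big((s-z)(s-\bar z)\big)^{m_z}
\end{equation}
with a polynomial $p$ that is nonnegative on $\R$. Lemma \ref{divide} provides $f\in L^2$ with $\cL f=MF$. From \eqref{pair}, \eqref{planch} and \eqref{ge}, we obtain
\begin{equation}\label{two}
\|f\|\le\|e\|,\qquad
\ip hf=\int MF\,d\mu\ge\int F\,d\mu=\ip he\ge\|e\|^2 .
\end{equation}

We claim that $\ip\hh f\le0$. By \eqref{MF}, all terms of the sum in \eqref{pair} vanish, except possibly those with real $z$, $m_z=2k_z+1$ and $c_z<0$. Such a term equals $c_z(MF)^{(2k_z)}(z)$. This derivative is nonnegative, because $MF\ge0$ on $\R$ and all lower derivatives vanish at $z$. The claim follows, and hence
\[
\|h-\hh\|\,\|f\|\ge\ip{h-\hh}f\ge\|e\|^2 .
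\]
If $\hh$ has a non-real pole, then $|M(\ii\omega)|<1$ for $\omega\ne0$. So $\|f\|<\|e\|$, and therefore $\|h-\hh\|>\|e\|$. If all poles are real, then $f=e$ and $\ip{g_\sigma-\hh}e\ge0$. Expanding $\|e+(g_\sigma-\hh)\|^2$ gives \eqref{pyth}.
\end{proof}

\begin{remark}
Counting zeros cannot replace the use of \eqref{planch} here. If the error were measured at finitely many rationally independent times, then by Kronecker's theorem a single oscillation $c\cos(\omega t)$ would fit any data arbitrarily well.
\end{remark}

We can now describe the global minimizers. Let $\varepsilon_r=\inf\{\|h-\hh\|:\ord\hh\le r\}$.

\begin{thm}\label{glob}
Assume \eqref{S}. The infimum $\varepsilon_r$ is attained. Every minimizer is a stationary positive model with $r$ simple poles in $(-b,-a)$. If $a\ge0$, every minimizer is therefore asymptotically stable, and the minimum and the minimizers remain the same over the larger class $\{\hh:\ind\hh\le r\}$.
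\end{thm}
\begin{proof}
By Theorem \ref{dom}, there is a minimizing sequence of positive models whose nodes are bounded below. Their terms $w_j\ex^{-x_jt}$ are nonnegative, so each term is bounded in $L^2$. Along a subsequence, for each $j$, either $(w_j,x_j)$ converges or $x_j\to\infty$. In the second case, the term tends weakly to zero. The weak limit is a model of order at most $r$, and it is a minimizer by weak lower semicontinuity of the norm.

Let $\hh$ be a model with $\|h-\hh\|\le\varepsilon_r$ that satisfies (A) or (B). Theorem \ref{dom} forces $\hh=g_\sigma$ for some $\sigma$. So $\hh$ is positive, with node vector $x\in(a,b)^r$. For such a model, the shifts in Theorem \ref{dom} are the nodes themselves. Thus $\hh=g_x$, which implies \eqref{opt}.
\end{proof}

For $a\ge0$, the last assertion has two notable consequences. First, a model of order $r$ with $\ell\ge1$ pairs of non-real poles has an error greater than $\varepsilon_{r-\ell}$. Second, complex-valued sums of $r$ exponentials cannot beat $\varepsilon_r$, since their real parts have index at most $r$.

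Local methods only aim at \eqref{opt}. The next theorem shows that the structure of Theorem \ref{glob} is shared by all stable solutions of these conditions.

\begin{thm}\label{stat}
Assume \eqref{S}. The stationary models with real poles are exactly the models $g_x$ with $\Phi(x)=x$. If $a\ge0$, then every non-real pole of a stationary model has positive real part. Hence, for $a\ge0$, the stationary models without poles in the open right half-plane are exactly these $g_x$.
\end{thm}
\begin{proof}
The first statement follows from the uniqueness in Proposition \ref{gauss}. Now let $a\ge0$, let $\hh$ be stationary with a non-real exponent $z$, and put $e=h-\hh$ and $F=\cL e$. With $q$ from \eqref{opt}, consider the closed subspace
\[
\mathcal N=\{f\in L^2:q^2\text{ divides }\cL f\}.
\]
Then $e\in\mathcal N$ and $\hh\perp\mathcal N$. Since $q$ has at most $r-2$ real zeros, the set $Y=\{y>0:q(y)\ne0\}$ has positive $\mu$-measure.

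We first show that $F>0$ on $Y$. Fix $y_0\in Y$. The functional $f\mapsto\cL f(y_0)$ is nonzero on $\mathcal N$, because $\ex^{-y_0t}$ is linearly independent of the exponential polynomials that span $\mathcal N^\perp$. Let $k\in\mathcal N$ represent it. The entire function $\kappa=\cL k/q^2$ is positive at $y_0$. Suppose that $\kappa(s_0)=0$ for some $s_0>0$. By Lemma \ref{divide} and \eqref{planch}, there is then $\tilde k\in\mathcal N$ with
\[
\cL\tilde k(s)=\frac{s+s_0}{s-s_0}\,\cL k(s),\qquad\|\tilde k\|=\|k\| .
\]
It satisfies $|\ip{\tilde k}k|=|\cL\tilde k(y_0)|>\cL k(y_0)=\|k\|^2$, which is impossible. (Reflecting a zero in this way is a basic device of \cite{dB}.) So $\kappa>0$ on $(0,\infty)$, and
\[
F(y_0)=\ip ek=\ip hk=\int q^2\kappa\,d\mu>0 .
\]
By continuity, $F\ge0$ on $[0,\infty)$.

Next, define $f\in L^2$ by $\cL f=MF$, where $M(s)=s/((s-z)(s-\bar z))$. Since $q$ divides $\cL f$, we have $\ip\hh f=0$. Moreover, $M>0$ on $(0,\infty)$ and $\re M(\ii\omega)=-2(\re z)|M(\ii\omega)|^2$. With \eqref{pair} and \eqref{planch}, this gives
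\[
0<\int MF\,d\mu=\ip hf=\ip ef=-2(\re z)\|f\|^2 .
\]
Thus the pole $-z$ has positive real part.
\end{proof}

These results suggest iterating the map $\Phi$, see Algorithm \ref{alg}. The scheme keeps the shift update of IRKA and replaces the projection by exact interpolation of $\cL h$. Iterated generalized Gaussian rules have been used before to compute optimal quadrature nodes for totally positive kernels \cite{Oet}.

\begin{algorithm}[htb]
\caption{Exact time-limited iteration for symmetric SISO systems}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} The function $\cL h$ and any model $\hh_0$ of order at most $r$.
\Statex \textbf{Output:} Positive models $g_1,g_2,\dots$
\State Form $\sigma^{(0)}$ from $\hh_0$ as in Theorem \ref{dom}.
\For{$k=1,2,\dots$}
\State Find the positive model $g_k$ such that $\prod_i(s-\sigma_i^{(k-1)})^2$ divides $\cL h-\cL g_k$.
\State Let $\sigma^{(k)}$ be the vector of nodes of $g_k$.
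\EndFor
\end{algorithmic}
\end{algorithm}

For a symmetric system \eqref{sys}, we have $\cL h(s)=B^T(sI-A)^{-1}(B-\ex^{-sT}\ex^{AT}B)$. If $A$ is Hurwitz, all shifts after the first step are positive and distinct. Given $\ex^{AT}B$, a step then needs $r$ shifted linear systems with two right-hand sides each, which is comparable to the algorithm in \cite{GR}. What remains in line 3 is a system of $2r$ nonlinear equations. It can be solved by continuation, as is customary for generalized Gaussian rules \cite{MRW}: if $h$ is replaced by $(1-\tau)g+\tau h$ with any positive model $g$, then Proposition \ref{gauss} and its proof give a smooth solution path for $\tau\in[0,1]$ with nonsingular Jacobian. In the analysis, we assume that line 3 is solved exactly.

The following lemma is needed to locate the limits of the iteration. Inequalities between vectors are understood componentwise.

\begin{lem}\label{mono}
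Assume \eqref{S}, let $\sigma_1<\dots<\sigma_r$, and write the function in \eqref{herm} as $f_j(t)=\sum_i(\gamma_i-\beta_it)\ex^{-\sigma_it}$. Then $f_j(T)<0$, and with $e=h-g_\sigma$,
\begin{equation}\label{jac}
w_j\frac{\partial x_j}{\partial\sigma_i}=\ip e{-t(\gamma_i-\beta_it)\ex^{-\sigma_it}}>0 .
\end{equation}
Consequently, $\sigma\le\sigma'$ implies $\Phi(\sigma)\le\Phi(\sigma')$ for all vectors with nondecreasing entries.
\end{lem}
\begin{proof}
We differentiate the identity $\ip{h-g_\sigma}{\sum_l(\gamma_l-\beta_lt)\ex^{-\sigma_lt}}=0$ with respect to $\sigma_i$, keeping all $\gamma_l$ and $\beta_l$ fixed. Together with \eqref{herm}, this gives the equality in \eqref{jac}. Its right side is $\beta_i(\cL e)''(\sigma_i)$, and $(\cL e)''(\sigma_i)>0$ by Proposition \ref{gauss}(ii). It remains to show that $\beta_i>0$.

By Lemma \ref{zeros}(iii), \eqref{ends} and \eqref{sign}, $f_j$ has $2r-1$ simple zeros in $(0,T)$ and is negative to the right of the last one. In particular, $f_j(T)<0$. Suppose that $u\in E(s_1,\dots,s_N)$, $N\ge3$, has $N-1$ simple real zeros and is negative to the right of them. Then $u'+s_Nu\in E(s_1,\dots,s_{N-1})$ has $N-2$ zeros between those of $u$ and is negative at the last zero of $u$. So it has the same two properties with $N-1$ in place of $N$. Applying this to the factors of $\prod_{l\ne i}(d/dt+\sigma_l)^2$ shows that
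\[
(\gamma-\beta_it)\ex^{-\sigma_it}\prod_{l\ne i}(\sigma_l-\sigma_i)^2
\]
has, for some $\gamma\in\R$, one zero and is negative to the right of it. Hence $\beta_i>0$. Monotonicity follows by integration along segments and, for repeated entries, by continuity.
\end{proof}

To measure how far $g_k$ is from satisfying \eqref{opt}, let $\delta_k$ be the norm of the orthogonal projection of $h-g_k$ onto $U_{\sigma^{(k)}}$. It vanishes if and only if $g_k$ is stationary.

\begin{thm}\label{conv}
Assume \eqref{S}, and run Algorithm \ref{alg} from any $\hh_0$ of order at most $r$.
\begin{enumerate}
\item[(i)] We have $\|h-g_1\|\le\|h-\hh_0\|$ and, for $k\ge1$,
\begin{equation}\label{desc}
\|h-g_k\|^2-\|h-g_{k+1}\|^2\ge\|g_{k+1}-g_k\|^2\ge\delta_k^2 .
\end{equation}
In particular, $\min_{1\le k\le K}\delta_k\le\|h\|/\sqrt K$.
\item[(ii)] If $b<\infty$, as for every finite-dimensional system, then the weights and nodes of $g_k$ converge. The limit is a positive model that satisfies \eqref{opt} exactly.
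\item[(iii)] If $b<\infty$, the node vector $x$ of every stationary model with real poles satisfies
\[
\Phi^k(a,\dots,a)\le x\le\Phi^k(b,\dots,b)\qquad\text{for all }k .
\]
The lower bounds increase and the upper bounds decrease. If their limits agree, then the global minimizer is unique and is the limit in {\rm(ii)}.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The bound on $\|h-g_1\|$ and the first inequality in \eqref{desc} follow from Theorem \ref{dom}. Since $h-g_{k+1}\perp U_{\sigma^{(k)}}$, the functions $h-g_k$ and $g_{k+1}-g_k$ have the same projection onto this space. This gives the second inequality. Theorem \ref{dom} with $\hh=0$ shows that $\|h-g_1\|\le\|h\|$, and we sum \eqref{desc} over $k$.

(ii) Let $\theta=(w,x)$ be the parameters in \eqref{pos}, and let $J(\theta)=\|h-g\|^2$. The function $J$ is analytic on $\R^{2r}$. For $k\ge2$, the parameters $\theta_k$ of $g_k$ lie in a compact subset of the open set described in \eqref{pos}, namely the continuous image of $[a,b]^r$. On that open set, $\theta\mapsto g$ is an injective immersion. Hence $|\theta_{k+1}-\theta_k|\le c_1\|g_{k+1}-g_k\|$ with a constant $c_1$. The partial derivatives of $g$ at $\theta_k$ are uniformly bounded and lie in $U_{\sigma^{(k)}}$, so $|\nabla J(\theta_k)|\le c_2\delta_k$. By \eqref{desc},
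\[
J(\theta_k)-J(\theta_{k+1})\ge(c_1c_2)^{-1}|\nabla J(\theta_k)|\,|\theta_{k+1}-\theta_k|,
\]
and $J(\theta_{k+1})=J(\theta_k)$ implies $\theta_{k+1}=\theta_k$. For an analytic $J$, every bounded sequence with these two properties converges \cite[Theorem 3.2]{AMA}. By continuity, the limit is $g_x$ with $\Phi(x)=x$.

(iii) The map $\Phi$ takes values in $(a,b)^r$, and $\Phi(x)=x$ by Theorem \ref{stat}. The bounds and their monotonicity follow from Lemma \ref{mono} by induction. If the limits agree, $\Phi$ has only one fixed point, and Theorem \ref{glob} completes the proof.
\end{proof}

Part (iii) encloses the poles of all global minimizers by two runs of the iteration. We next give a condition that guarantees global optimality in advance. It resembles the log-concavity condition for uniqueness of locally optimal quantizers \cite{Kie}. For $T=\infty$, uniqueness at large orders is known for Markov functions under a Szeg\H o condition \cite{BSW}. The following result holds for every order and every finite horizon.

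\begin{thm}\label{uniq}
Assume \eqref{S}. Suppose that, for some $\alpha\ge0$, the measure $\mu$ is carried by $(\alpha,\infty)$ and has a density $\rho$ such that $v\mapsto\rho(\alpha+\ex^v)$ is log-concave on $\R$. Then exactly one stationary model has no poles in the open right half-plane. It is the unique global minimizer among all models of order at most $r$, and Algorithm \ref{alg} converges to it linearly from every initial model.
\end{thm}
\begin{proof}
Let $-\alpha<\sigma_1<\dots<\sigma_r$. We multiply \eqref{jac} by $\sigma_i+\alpha$ and sum over $i$. The resulting function in the inner product differs from $\psi=tf_j'-\alpha tf_j$ by an element of $U_\sigma$. Integration by parts gives
\[
\cL\psi(y)=Tf_j(T)\ex^{-yT}-\varphi_j(y)-(y-\alpha)\varphi_j'(y).
\]
Each term is $O(1/(1+y))$ for $y\ge0$, and this bound is $\mu$-integrable since $\ip h1<\infty$. Using \eqref{pair}, \eqref{herm} and \eqref{sign}, we find
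\begin{equation}\label{row}
w_j\sum_i(\sigma_i+\alpha)\frac{\partial x_j}{\partial\sigma_i}
=w_j(x_j-\alpha)+Tf_j(T)e(T)-\int(y-\alpha)\varphi_j'(y)\,d\mu(y).
\end{equation}
The middle term is negative by Lemma \ref{mono} and Proposition \ref{gauss}(iii).

We show that the integral is nonnegative. The function $p(v)=\ex^v\rho(\alpha+\ex^v)$ is log-concave. Put
\[
I(\tau)=\int\varphi_j\big(\alpha+\ex^\tau(y-\alpha)\big)\,d\mu(y)=\int_\R\varphi_j(\alpha+\ex^v)\,p(v-\tau)\,dv .
\]
Then $I(0)=0$, and by dominated convergence the integral in \eqref{row} is $I'(0)$. Let $x_j=\alpha+\ex^{v_0}$. Since $a<x_j<b$, we have $p(v_0)>0$. For $\tau>0$, log-concavity shows that
\[
p(v-\tau)p(v_0)-p(v)p(v_0-\tau)
\]
is nonnegative for $v\ge v_0$ and nonpositive for $v\le v_0$. By \eqref{sign}, its product with $\varphi_j(\alpha+\ex^v)$ is nonnegative. Integration gives $p(v_0)I(\tau)\ge0$, so $I'(0)\ge0$.

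It follows that $\sum_i(\sigma_i+\alpha)\partial x_j/\partial\sigma_i<x_j+\alpha$. In the coordinates $\log(\sigma_i+\alpha)$, the Jacobian of $\Phi$ thus has positive entries and row sums below one. The strictly increasing vectors form a convex set in these coordinates. On this set, $\Phi$ therefore strictly decreases the distance
\[
d(\sigma,\sigma')=\max_i\Big|\log\frac{\sigma_i+\alpha}{\sigma_i'+\alpha}\Big| .
\]
So $\Phi$ has at most one fixed point. By Theorem \ref{glob}, it has one, $x^*$, and $g_{x^*}$ is the only global minimizer. Theorem \ref{stat} gives the statement on stationary models.

For $k\ge1$, the iterates $\sigma^{(k)}$ stay in a closed $d$-ball around $x^*$. For $k\ge2$, they lie in its image under $\Phi$, which is a compact set of strictly increasing vectors containing $x^*$. On the convex hull of this set in logarithmic coordinates, the row sums are bounded by a constant less than one. This proves linear convergence of the nodes, and the weights depend analytically on the shifts.
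\end{proof}

Global optimality carries over to sufficiently accurate discretizations.

\begin{cor}\label{disc}
Let $h$ be as in Theorem \ref{uniq}. Let $h_n\to h$ in $L^2$, where each $h_n$ satisfies \eqref{S} with a measure on $[0,\infty)$. Fix $r$ and $\sigma^{(0)}$. For all sufficiently large $n$, the global minimizer for $h_n$ is unique, and Algorithm \ref{alg} applied to $h_n$ converges to it.
\end{cor}
\begin{proof}
By the implicit function theorem and the uniqueness in Proposition \ref{gauss}, the corresponding maps $\Phi_n$ converge to $\Phi$ in $C^1$ on compact sets. Let $\mathcal B$ be a small closed $d$-ball of strictly increasing vectors around $x^*$. For large $n$, $\Phi_n$ is a contraction of $\mathcal B$ into itself. Some $\Phi^k(\sigma^{(0)})$ lies in the interior of $\mathcal B$, and so does $\Phi_n^k(\sigma^{(0)})$ for large $n$.

Any choice of global minimizers for the $h_n$ is a minimizing sequence of positive models for $h$. As in the proof of Theorem \ref{glob}, every subsequence has a further subsequence that converges weakly to a minimizer, hence to $g_{x^*}$. This model has $r$ distinct nodes, so no term can be lost and the nodes converge to $x^*$. For large $n$, the node vectors of all global minimizers thus lie in $\mathcal B$ and equal the only fixed point of $\Phi_n$ there.
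\end{proof}

\section{Examples}\label{sec4}

Theorem \ref{uniq} applies to the following impulse responses, for all $r$ and $T$.
\begin{itemize}
\item The fractional kernels $t^{-\beta}\ex^{-\alpha t}$ with $0<\beta<1/2$ and $\alpha\ge0$. Here $\rho(y)$ is proportional to $(y-\alpha)^{\beta-1}$.
\item The functions $(t+t_0)^{-\beta}$ with $\beta,t_0>0$, where $\rho(y)$ is proportional to $y^{\beta-1}\ex^{-t_0y}$. For $\beta=d/2$, this is the heat equation on $\R^d$ with a Gaussian actuator and the same sensor.
\item The semi-infinite discrete rod with $A=\operatorname{tridiag}(1,-2,1)$, controlled and observed at its first node. Here $\rho(y)=\sqrt{y(4-y)}/(2\pi)$ on $(0,4)$. Corollary \ref{disc} covers its sufficiently long finite sections.
\end{itemize}

Our last example shows that the restriction to one input and one output in Theorem \ref{glob} cannot be dropped.

\begin{prop}\label{mimo}
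For every $T>0$, there are a symmetric Hurwitz matrix $A\in\R^{3\times3}$ and $B=C^T\in\R^{3\times2}$ with the following property. Among the real systems of order at most two, the error \eqref{err} is minimized by exactly one impulse response, and this minimizer has a positive pole.
\end{prop}
\begin{proof}
By rescaling time, let $T=1$. Take unit vectors $c_1,c_2\in\R^2$ with $c_1^Tc_2=\eta\in(0,1)$, numbers $x,y>0$ and $\kappa\in\R$, and set
\[
g_0(t)=c_1c_1^T+c_2c_2^T\ex^{-xt},\qquad v=\eta\kappa c_1+c_2,\qquad k(t)=\ex^{-yt}.
\]
We show that the perturbation $vv^Tk$ can move the pole $0$ of the best approximation to the right.

\emph{Step 1: best approximation near $g_0$.} Fix $0\ne\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. The matrix $H_0=\int\chi\hh\,dt$ is invertible for $\hh=g_0$, and hence for all $\hh$ that are close to $g_0$ in $L^2$. If such an $\hh$ has order at most two, then $\hat B$ and $\hat C$ are invertible. So $\hh=\ex^{Nt}W$ with
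\[
N=-\Big(\int\chi'\hh\,dt\Big)H_0^{-1},\qquad W=\Big(\int\chi\ex^{Nt}dt\Big)^{-1}H_0 .
\]
These formulas are smooth on an $L^2$-neighborhood of $g_0$. Near $g_0$, the models of order at most two therefore form an embedded manifold of dimension eight. By the tubular neighborhood theorem, every function close to $g_0$ has a unique globally best approximation. The resulting map $\Pi$ is smooth, and $\Pi'(g_0)$ is the orthogonal projection onto the tangent space.

Varying the poles and the rank-one residues shows that the tangent vectors are $\sum_{i,j}f_{ij}c_ic_j^T$ with $f_{ij}\in V_{ij}$, where
\[
V_{11}=\spn\{1,t\},\quad V_{12}=V_{21}=\spn\{1,\ex^{-xt}\},\quad V_{22}=\spn\{\ex^{-xt},t\ex^{-xt}\}.
\]
The velocity of the pole at $0$ is the slope of $f_{11}$. It has the sign of $\ip\ell{f_{11}}$, where $\ell(t)=t-1/2$.

\emph{Step 2: projection of $vv^Tk$.} The tangent space is invariant under transposition, so the residual of this projection is symmetric. We write it as
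\[
\eta^2D_0\,c_1c_1^T+\eta D_1\,(c_1c_2^T+c_2c_1^T)+D_2\,c_2c_2^T
\]
with $D_0\in\kappa^2k+V_{11}$, $D_1\in\kappa k+V_{12}$ and $D_2\in k+V_{22}$. The normal equations are
\begin{gather*}
D_0+2D_1+D_2\perp V_{11},\qquad \eta^2D_0+(1+\eta^2)D_1+D_2\perp V_{12},\\
\eta^4D_0+2\eta^2D_1+D_2\perp V_{22}.
\end{gather*}
This linear system is continuous in $\eta$, and at $\eta=0$ it is block triangular and nonsingular. Let $Q_{ij}$ be the orthogonal projection onto $V_{ij}^\perp$. The solution at $\eta=0$ has $D_2=Q_{22}k$ and $D_1+D_2=Q_{12}(\kappa k+Q_{22}k)$. Since $f_{11}=\eta^2(\kappa^2k-D_0)$, we obtain
\begin{equation}\label{slope}
\lim_{\eta\to0}\eta^{-2}\ip\ell{f_{11}}=\ip{\kappa^2\ell+2\kappa u_1+u_2}k,
\end{equation}
where $u_1=Q_{12}\ell$ and $u_2=Q_{22}(2u_1-\ell)$.

\emph{Step 3: choice of the parameters.} As $x\to\infty$, we have, uniformly on $[0,1]$,
\begin{align*}
u_1&=\ell+\ex^{-xt}-\frac1x+O(\ex^{-x/2}),\\
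u_2&=\ell-\frac2x+\Big(\frac4x+(2x-4)t\Big)\ex^{-xt}+O(\ex^{-x/2}).
\end{align*}
Indeed, the displayed functions satisfy the required orthogonality relations exactly once the integrals of all decaying terms are extended to $(0,\infty)$. The omitted tails are bounded by a power of $x$ times $\ex^{-x}$, and the inverse Gram matrices grow only polynomially. With $\kappa=1-2/x$, it follows that
\[
(\kappa^2\ell+2\kappa u_1+u_2)(0)=-\frac{\kappa^2}2+\kappa^2-\frac12+\frac2x+O(\ex^{-x/2})=\frac2{x^2}+O(\ex^{-x/2}).
\]
Fix $x$ so large that this is positive. By \eqref{ends}, the right side of \eqref{slope} is positive for large $y$. Fix such a $y$, and then $\eta$ so small that $\ip\ell{f_{11}}>0$.

For small $\epsilon>0$, the model $\Pi(g_0+\epsilon vv^Tk)$ now has a positive pole. By continuity of $\Pi$, this remains true if the term $c_1c_1^T$ is replaced by $c_1c_1^T\ex^{-\delta t}$ with sufficiently small $\delta>0$. The system with $A=-\diag(\delta,x,y)$ and $C=B^T=[c_1,c_2,\sqrt\epsilon\,v]$ has the required property.
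\end{proof}

Every Galerkin projection of this system is stable, so none of them is optimal.

\section{Conclusions}

For symmetric SISO systems, time-limited $\mathcal H_2$-optimal reduction preserves symmetry and keeps the poles inside the spectral interval, although neither property is imposed. For stable systems of this class, the stable solutions of the optimality conditions are exactly the fixed points of one monotone map. In finite dimensions, iterating this map converges to such a solution from every initial model, which answers the question of \cite{GR} for this class. With two inputs and outputs, an optimal model of a stable symmetric system can be unstable.

Global optimality of the limit has been proved only when the bounds in Theorem \ref{conv}(iii) meet, under the log-concavity assumption of Theorem \ref{uniq}, and for the discretizations in Corollary \ref{disc}. We have not excluded local minimizers with unstable non-real poles, and we have not studied Algorithm \ref{alg} in finite precision.

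\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem{BSW} L. Baratchart, H. Stahl, and F. Wielonsky. Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. \emph{Constr. Approx.}, 17, 2001.
\bibitem{Bra} D. Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.
\bibitem{DKM} K. Das, S. Krishnaswamy, and S. Majhi. $H_2$ optimal model order reduction over a finite time interval. arXiv:2201.00662, 2022.
\bibitem{dB} L. de Branges. \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, 1968.
\bibitem{FBG} G. Flagg, C. Beattie, and S. Gugercin. Convergence of the iterative rational Krylov algorithm. \emph{Systems Control Lett.}, 61:688--691, 2012. arXiv:1107.5363.
\bibitem{GR} P. Goyal and M. Redmann. Towards time-limited $\mathcal H_2$-optimal model order reduction. arXiv:1712.00301, 2017. Journal version in \emph{Appl. Math. Comput.}, 355, 2019.
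\bibitem{GAB} S. Gugercin, A. C. Antoulas, and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30:609--638, 2008.
\bibitem{Kam} D. W. Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. \emph{SIAM J. Numer. Anal.}, 16:801--818, 1979.
\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Kie} J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inform. Theory}, 29:42--47, 1983.
\bibitem{MRW} J. Ma, V. Rokhlin, and S. Wandzura. Generalized Gaussian quadrature rules for systems of arbitrary functions. \emph{SIAM J. Numer. Anal.}, 33:971--996, 1996.
\bibitem{Oet} J. Oettershagen. \emph{Construction of Optimal Cubature Algorithms with Applications to Econometrics and Uncertainty Quantification}. PhD thesis, University of Bonn, 2017.
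\bibitem{Red} M. Redmann. An $L^2_T$-error bound for time-limited balanced truncation. arXiv:1907.05478, 2019.
\bibitem{SG} K. Sinani and S. Gugercin. $\mathcal H_2(t_f)$ optimality conditions for a finite-time horizon. \emph{Automatica}, 110, 2019. arXiv:1806.10797.
\bibitem{Z1} U. Zulfiqar et al. Time-limited pseudo-optimal $\mathcal H_2$-model order reduction. arXiv:1909.10275, 2019.
\bibitem{Z2} U. Zulfiqar et al. On frequency- and time-limited $\mathcal H_2$-optimal model order reduction. arXiv:2102.03603, 2021.
\end{thebibliography}

\end{document}
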